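# Reconstruction of Gray–Scott dynamics from coarse observations of a single species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging recovers a solution of the Gray–Scott system by feeding its averages over cells of size $H$ into a copy of the model, with gains $\mu_u$ and $\mu_v$ for the two species. The existing analysis uses both species, pointwise bounds on the nudged state, and an upper bound on $H^2$ times the gain. We remove these three requirements, on the unit square and for a bounded true solution.

(i) The continuous algorithm synchronizes exponentially from every bounded initial guess when $H$ is small and $\mu_v\ge C\sqrt{1+\mu_u}$. This includes $\mu_u=0$. The condition on the gains and the decay rate are optimal up to constant factors.

(ii) The semi-implicit finite-volume scheme behaves in the same way when $\Delta t\max\{\mu_u,\mu_v\}$ stays below $2$ by a fixed margin and $\Delta t$ is small in terms of the initial error, uniformly in the mesh.

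(iii) For the continuous problem, observations of $u$ alone also suffice, provided that the feedback enters the two equations with opposite signs.

## 1. Introduction

We study the recovery, from coarse measurements, of a solution of the *Gray–Scott model*

$$
\begin{cases}
\partial_t u=d_u\Delta u-uv^2+F(1-u),\\
\partial_t v=d_v\Delta v+uv^2-(F+k)v,
\end{cases}\tag{1.1}
$$

on $D=(0,1)^2$ with homogeneous Neumann boundary conditions. The reactant $u$ is supplied at rate $F>0$, the autocatalyst $v$ has an additional removal rate $k>0$, and $d_u,d_v>0$ are the diffusivities.

The kinetics go back to Gray and Scott [9], and Pearson [16] exhibited the variety of patterns they generate. When $d_u\ne d_v$, the maximum principle controls $u$ but not $v$. Bounds on $v$ come instead from the duality method of Hollis, Martin and Pierre [13, 17], or from the functionals of Masuda [14] and Haraux and Youkana [10].

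The algorithm of Azouani, Olson and Titi [1] compensates for an unknown initial state by relaxing the model towards observed data. Randrianasolo [18] applied it to (1.1) and to the finite-volume scheme of [19]. Theorems 4.5 and 4.7 of [18] state exponential synchronization when $\bar\mu=\max\{\mu_u,\mu_v\}$ is large and $\bar\mu H^2$ is small compared with the diffusivities. Their proofs use a lower bound on *each* gain and pointwise bounds on the nudged state. We show in Section 5 that a lower bound on $\bar\mu$ alone is insufficient, and that the nudged state can become negative. The experiments in [18] synchronize with $\mu_u=0$ but not with $\mu_v=0$. That paper asks when one species suffices, and it also raises the questions of noise and partial spatial coverage.

Several other works are close to this problem. Determining modes for pattern-forming systems are studied in [11], and local stabilization of Gray–Scott steady states in [15]. The abstract theory of [4] nudges the whole state. Recovery from one component is known for the Navier–Stokes equations [8] and for FitzHugh–Nagumo networks [20]. Carlson [3] treats partial observations for Lipschitz nonlinearities. Arbitrarily large gains are analyzed for other equations in [1, 5]. Biswas, Chaudhuri and Rathinam [2] recover reaction networks without diffusion from a subset of the species, with a gain that depends on the initial error. To our knowledge, none of these results gives synchronization for (1.1) from one species.

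Our aim is to determine which gains work. For a true solution with $0\le u\le1$ and $0\le v\le M$, we prove synchronization from every bounded initial guess under the conditions

$$
\min\{\mu_v,\,4d_v/H^2\}\ge\Lambda,\qquad \mu_v^2\ge\Lambda\mu_u. \tag{1.2}
$$

The constant $\Lambda$ depends only on $d_u,d_v,F,k,M$. The second condition cannot be improved beyond its constant, but it can be dropped if $\Lambda$ may depend on the initial error. We prove the same for the scheme of [18], with a time-step restriction that depends on the initial error but not on the mesh. For the continuous problem we also give explicit thresholds when only $v$ is observed, when only $u$ is observed (with a modified feedback), and when the gains are proportional to the diffusivities.

The main argument adapts $L^2$-duality [13, 17] to the nudged operators, with constants uniform in $H$ and in the gains. This brings the error into a fixed ball, where a logarithmic energy traps it. Our explicit estimate for $v$ uses a weight in the spirit of [10, 14]. For $u$ we nudge along the stoichiometric direction. That idea is taken from observers based on reaction invariants [6], and it appears for ordinary differential equations in [2, Proposition 4.1].

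Section 2 fixes the setting. Section 3 describes the algorithms and collects estimates common to both levels. Section 4 contains the theorems and their proofs. Section 5 tests their sharpness on exact examples, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Functional setting and notation

We write $\|\cdot\|_p$ for the norm of $L^p(D)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(D)$. The operator $A$ is $-\Delta$ with Neumann conditions. No constraint is placed on mean values. We set

$$
\kappa=F+k,\qquad r=d_u/d_v,\qquad x_+=\max\{x,0\}.
$$

### 2.2. Weak formulation

**Definition 2.1.** A *solution* on $[0,T]$ of (1.1), or of one of the nudged systems below, is a pair of functions in $L^\infty((0,T)\times D)\cap L^2(0,T;H^1)$, with time derivatives in $L^2(0,T;(H^1)')$, that satisfies the equations against all test functions in $H^1$ for almost every $t$.

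The right-hand sides are then bounded. By parabolic regularity, each component $w$ belongs to $C([0,T];L^2)$, and $\partial_tw,Aw\in L^2(t_0,T;L^2)$ for every $t_0>0$. This justifies the energy identities below.

Throughout, the *truth* is a global solution of (1.1) such that, for some $M>0$,

$$
0\le u\le1,\qquad 0\le v\le M. \tag{2.1}
$$

Bounds of this kind are classical [13, 17] and are also used in [18]. We assume them for the truth only.

Constants $C,C_1,C_2,\dots$ depend only on $d_u,d_v,F,k,M$, and other subscripts indicate further dependence. They never depend on $H$, the gains, the mesh size or the time step.

## 3. Discrete data assimilation algorithm

### 3.1. Finite volume discretization

Let $1/H$ and $H/h$ be positive integers. We divide $D$ into observation cells of side $H$ and control volumes of side $h$. Let $\mathcal I_H$ and $\mathcal I_h$ be the corresponding averaging operators, and abbreviate $P=\mathcal I_H$. The operator $P$ is an orthogonal projection in $L^2$ and a contraction in every $L^p$.

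Let $\mathbb H_h$ be the space of functions that are constant on each control volume. The two-point flux approximation [7] defines a symmetric operator on $\mathbb H_h$, again denoted by $A$, through

$$
(Aw,w)=\|\nabla w\|^2:=\sum_{K|K'}(w_K-w_{K'})^2 .
$$

The sum runs over interior faces. We put $\|w\|_{H^1}^2=\|w\|^2+\|\nabla w\|^2$.

**Lemma 3.1.** *For $w\in H^1$, and for $w\in\mathbb H_h$,*

$$
\|w-Pw\|\le\tfrac H2\|\nabla w\|, \tag{3.1}
$$

$$
\|w\|_4^2\le C\|w\|\|w\|_{H^1},\qquad \|w\|_6^3\le C\|w\|\|w\|_{H^1}^2. \tag{3.2}
$$

*For $w\in\mathbb H_h$ and $s>0$,*

$$
\|(I+sA)^{-1}w\|_\infty\le\min\big\{\|w\|_\infty,\ C(1+s^{-1})^{1/6}\|w\|_6\big\}. \tag{3.3}
$$

*Proof.* On a square of side $H$, the Neumann eigenvalues are $\pi^2(i^2+j^2)/H^2$. Their discrete counterparts are

$$
\frac4{h^2}\Big(\sin^2\frac{\pi ih}{2H}+\sin^2\frac{\pi jh}{2H}\Big)\ge\frac{4(i^2+j^2)}{H^2},\qquad 0\le i,j<H/h.
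$$

Summing the resulting Poincaré inequalities over the observation cells gives (3.1).

The total variation of $g\in\mathbb H_h$ is $h\sum_{K|K'}|g_K-g_{K'}|$. In both settings, we apply the embedding $BV(D)\subset L^2(D)$ to $w^2$ and $w^3$. With the Cauchy–Schwarz inequality, this gives $\|w\|_4^2\le C\|w\|\|w\|_{H^1}$ and $\|w\|_6^3\le C\|w\|_4^2\|w\|_{H^1}$, hence (3.2).

The first bound in (3.3) is the discrete maximum principle. The normalized eigenfunctions of $A$ are products of cosines, bounded by $2$. Therefore

$$
\|(I+sA)^{-1}\|_{L^2\to L^\infty}^2\le4\sum_{i,j\ge0}\big(1+4s(i^2+j^2)\big)^{-2}\le C(1+s^{-1}).
$$

Interpolation with the first bound gives the second. ∎

### 3.2. Continuous data assimilation

For gains $\mu_u,\mu_v\ge0$ and an initial guess $\tilde u_0,\tilde v_0\in L^\infty$, the nudged system of [18] is

$$
\begin{cases}
\partial_t\tilde u=d_u\Delta\tilde u-\tilde u\tilde v^2+F(1-\tilde u)+\mu_uP(u-\tilde u),\\
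\partial_t\tilde v=d_v\Delta\tilde v+\tilde u\tilde v^2-\kappa\tilde v+\mu_vP(v-\tilde v).
\end{cases}\tag{3.4}
$$

When only $u$ is observed, we also consider

$$
\begin{cases}
\partial_t\tilde u=d_u\Delta\tilde u-\tilde u\tilde v^2+F(1-\tilde u)+\mu_uP(u-\tilde u),\\
\partial_t\tilde v=d_v\Delta\tilde v+\tilde u\tilde v^2-\kappa\tilde v-\mu_uP(u-\tilde u).
\end{cases}\tag{3.5}
$$

Put $B_u=F+\mu_uP$ and $B_v=\kappa+\mu_vP$. For $i\in\{u,v\}$, define

$$
\mathcal A_i=d_iA+B_i,\qquad a_i(w)=d_i\|\nabla w\|^2+(B_iw,w),\qquad \lambda_i=\min\{\mu_i,\,4d_i/H^2\}.
$$

We introduce the errors

$$
e=\tilde u-u,\qquad f=\tilde v-v,\qquad N=\tilde u\tilde v^2-uv^2,\qquad E=\|e\|^2+\|f\|^2.
$$

For (3.4), they satisfy

$$
\partial_te+\mathcal A_ue=-N,\qquad \partial_tf+\mathcal A_vf=N. \tag{3.6}
$$

### 3.3. Discrete data assimilation scheme

Let $\tau=\Delta t$ and $t^n=n\tau$. The following is Algorithm 3.2 of [18].

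**Algorithm 3.1.** Given $\tilde u^0,\tilde v^0\in\mathbb H_h$, solve for $n\ge0$

$$
\begin{aligned}
(I+\tau d_uA)\tilde u^{n+1}&=\tilde u^n+\tau\big(-\tilde u^n(\tilde v^n)^2+F(1-\tilde u^n)+\mu_uP(u^n-\tilde u^n)\big),\\
(I+\tau d_vA)\tilde v^{n+1}&=\tilde v^n+\tau\big(\tilde u^n(\tilde v^n)^2-\kappa\tilde v^n+\mu_vP(v^n-\tilde v^n)\big).
\end{aligned}\tag{3.7}
$$

The discrete truth $(u^n,v^n)$ solves the same scheme with zero gains. We assume that it satisfies (2.1) for all $n$. With $e^n,f^n,N^n,E_n$ defined as above,

$$
\begin{aligned}
(I+\tau d_uA)e^{n+1}&=(I-\tau B_u)e^n-\tau N^n,\\
(I+\tau d_vA)f^{n+1}&=(I-\tau B_v)f^n+\tau N^n.
\end{aligned}\tag{3.8}
$$

### 3.4. Estimates for the feedback and the reaction

The next two lemmas hold at both the continuous and the discrete level.

**Lemma 3.2.** *For $i\in\{u,v\}$, and for all $w$ for which the terms are defined,*

$$
d_i\|\nabla w\|^2+\mu_i\|Pw\|^2\ge\lambda_i\|w\|^2, \tag{3.9}
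$$

$$
(1+\mu_v)\|Pw\|+\|w\|+\|Aw\|\le C\|\mathcal A_vw\|. \tag{3.10}
$$

*Proof.* Inequality (3.9) follows from (3.1) and orthogonality. For $g=\mathcal A_vw$ it yields

$$
(\kappa+\lambda_v)\|w\|\le\|g\|,\qquad d_v\lambda_v\|\nabla w\|^2\le\|g\|^2.
$$

Since $d_vAw=g-\kappa w-\mu_vPw$, it remains to show that $\mu_v\|Pw\|\le C\|g\|$. This is immediate if $\lambda_v=\mu_v$.

Otherwise $\lambda_v=4d_v/H^2$, so $d_vH^{-1}\|\nabla w\|\le\frac12\|g\|$. Let

$$
\phi=\tfrac{\pi^2}4\,|\sin(\pi x_1/H)\sin(\pi x_2/H)|\,Pw.
$$

Then $\phi\in H^1$, $P\phi=Pw$, and $\|\phi\|+H\|\nabla\phi\|\le C\|Pw\|$. In the discrete case we replace $\phi$ by $\mathcal I_h\phi$. This function has the same properties, because $P\mathcal I_h=P$ and $\|\nabla\mathcal I_h\phi\|\le\|\nabla\phi\|$. Hence

$$
\mu_v\|Pw\|^2=(g-\kappa w,\phi)-d_v(Aw,\phi)\le C\|g\|\|Pw\|.\qquad∎
$$

**Lemma 3.3.** *Define*

$$
b=\|\tilde ve\|^2+\|f\|^2,\qquad q=5\|f\|^2+2\|e\|\min\{M\|f\|,\|f\|_4^2\}.
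$$

*For every $\varepsilon>0$,*

$$
|N|\le(2M+|f|)(|\tilde ve|+|f|), \tag{3.11}
$$

$$
-2(N,e)\le q-b, \tag{3.12}
$$

$$
2|(N,f)|\le\varepsilon a_v(f)+C_\varepsilon b\,(1+\|f\|^2), \tag{3.13}
$$

$$
q\le\varepsilon\|e\|^2+C_\varepsilon\|f\|^2,\qquad q\le\varepsilon a_v(f)+C_\varepsilon(1+\|e\|^2)\|f\|^2. \tag{3.14}
$$

*Proof.* We have $N=\tilde v^2e+u(v+\tilde v)f$ and $|\tilde v|\le M+|f|$, which gives (3.11). The bounds $|v+\tilde v|\le|\tilde v|+M$ and $|v+\tilde v|\le2|\tilde v|+|f|$ give, respectively,

$$
-2Ne\le-\tilde v^2e^2+f^2+2M|ef|,\qquad -2Ne\le-\tilde v^2e^2+4f^2+2|e|f^2.
$$

These imply (3.12). By (3.11), $|(N,f)|\le\sqrt{2b}\,(2M\|f\|+\|f\|_4^2)$. By (3.2), $\|f\|_4^2\le C\|f\|a_v(f)^{1/2}$. Young's inequality now gives (3.13) and (3.14). ∎

## 4. Main results

We first show that the nudged system has global solutions for all gains. We then prove synchronization at the continuous level, derive explicit thresholds in three cases, and treat the discrete scheme.

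### 4.1. Well-posedness of the continuous data assimilation

**Theorem 4.1.** *Assume (2.1). For every $H$, all $\mu_u,\mu_v\ge0$ and all $\tilde u_0,\tilde v_0\in L^\infty$, system (3.4) has a unique solution on every interval $[0,T]$.*

The proof rests on a continuation criterion, energy inequalities and a duality estimate.

**Lemma 4.2.** *Systems (3.4) and (3.5), with or without an additional bounded forcing, have unique maximal solutions. If the maximal time $T_*$ is finite, then $E$ is unbounded on $[0,T_*)$.*

*Proof.* The reaction and feedback terms are locally Lipschitz on $L^\infty$. The contraction principle gives a unique solution, which continues as long as it is bounded.

Suppose that $T_*<\infty$ and that $E$ is bounded. Since $\|Pw\|_\infty\le H^{-1}\|w\|$, the feedback is bounded. The maximum principle then bounds $\tilde u$, because $\tilde v^2+F\ge0$. Duhamel's formula and the $L^2$–$L^\infty$ estimate for the heat semigroup give, for a constant $c$ independent of $t<T_*$,

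$$
\|\tilde v(t)\|_\infty\le c+c\int_0^t(t-s)^{-1/2}\|\tilde v(s)\|\,\|\tilde v(s)\|_\infty\,ds.
$$

The singular Gronwall inequality [12, Lemma 7.1.1] bounds $\tilde v$ on $[0,T_*)$, which is a contradiction. ∎

**Lemma 4.3.** *For a solution of (3.4), put $X=\|e\|^2$ and $Z=\|f\|^2$. There are $C_1,C_2\ge1$ such that*

$$
X'+2a_u(e)+b\le q, \tag{4.1}
$$

$$
X'+a_u(e)+b\le C_1Z, \tag{4.2}
$$

$$
Z'+a_v(f)\le C_2b\,(1+Z). \tag{4.3}
$$

*Consequently, $L=\log(1+Z)+C_2X$ satisfies*

$$
L'+\frac{a_v(f)}{1+Z}\le C_1C_2Z. \tag{4.4}
$$

*Proof.* Test (3.6) with $2e$ and $2f$. Then (3.12) gives (4.1), the first bound in (3.14) with $\varepsilon=F$ gives (4.2), and (3.13) gives (4.3). For (4.4), divide (4.3) by $1+Z$ and add $C_2$ times (4.2). ∎

We shall also use the identity obtained by squaring the equation $\partial_tw+\mathcal A_vw=g$:

$$
\frac{d}{dt}a_v(w)+\|\partial_tw\|^2+\|\mathcal A_vw\|^2=\|g\|^2. \tag{4.5}
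$$

**Lemma 4.4.** *A solution of (3.4) on $[0,T]$ satisfies*

$$
\int_0^T\|f\|^2\,dt\le CE(0)+C\int_0^T\Big(\|e\|^2+\frac{\mu_u^2}{(1+\mu_v)^2}\|Pe\|^2\Big)dt, \tag{4.6}
$$

$$
\|\tilde u(T)\|^2+(F+\mu_u)\int_0^T\|P\tilde u\|^2\,dt\le\|\tilde u_0\|^2+(F+\mu_u)T. \tag{4.7}
$$

*Proof.* Let $\phi$ solve $-\partial_t\phi+\mathcal A_v\phi=f$ with $\phi(T)=0$. By (4.5) in reversed time,

$$
a_v(\phi(0))+\int_0^T\big(\|\partial_t\phi\|^2+\|\mathcal A_v\phi\|^2\big)dt=\int_0^T\|f\|^2\,dt.
$$

The reaction cancels in the sum of the two equations (3.6). Testing that sum with $\phi$ gives

$$
\int_0^T\|f\|^2dt=(e(0)+f(0),\phi(0))-\int_0^T\big[(e,-\partial_t\phi+d_uA\phi+F\phi)+\mu_u(Pe,P\phi)\big]dt.
$$

Now (3.10) and the Cauchy–Schwarz inequality give (4.6).

Next, test $\partial_t\tilde u+\mathcal A_u\tilde u+\tilde v^2\tilde u=F+\mu_uPu$ with $2\tilde u$. The right-hand side lies in the range of $P$ and has norm at most $F+\mu_u$. Hence

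$$
\frac d{dt}\|\tilde u\|^2+2(F+\mu_u)\|P\tilde u\|^2\le(F+\mu_u)(1+\|P\tilde u\|^2),
$$

and (4.7) follows. ∎

*Proof of Theorem 4.1.* Suppose that $T_*<\infty$. By (4.7), $\|e\|$ is bounded on $[0,T_*)$. By (4.6), $Z$ is integrable there, so $L$ is bounded by (4.4). This contradicts Lemma 4.2. ∎

### 4.2. Synchronization at the continuous level

**Theorem 4.5 (Synchronization at the continuous level).** *Assume (2.1). There is $\Lambda\ge4\kappa$, depending only on $d_u,d_v,F,k,M$, and for each $R>0$ there are $\Lambda_R\ge4\kappa$ and $C_R$, with the following property. Let $(\tilde u,\tilde v)$ solve (3.4) with $E(0)\le R$, and put*

$$
\gamma=\min\{F+\lambda_u,\ \lambda_v/4\}.
$$

*(i) If $\lambda_v\ge\Lambda$ and $\mu_v^2\ge\Lambda\mu_u$, then for all $t\ge0$,*

$$
E(t)\le C_RE(0)\exp\big(-2\gamma(t-R-1)_+\big).
$$

*(ii) If $\lambda_v\ge\Lambda_R$, then for every $\mu_u\ge0$ and all $t\ge0$,*

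$$
E(t)\le C_RE(0)\exp(-2\gamma t).
$$

In (i), one choice of $H,\mu_u,\mu_v$ works for all initial guesses. For $\mu_u=0$ the rate is $\gamma=F$.

*Proof.* **Decay from a bounded level of $L$.** Suppose that $L(t_1)\le\ell$ and $\lambda_v\ge C_1C_2\exp(\ell+1)$. While $L\le\ell+1$, we have $1+Z\le\exp(\ell+1)$, so $L'\le0$ by (3.9) and (4.4). Thus $L\le\ell$ on $[t_1,\infty)$. In particular, $X\le\ell$ and $1+Z\le\exp\ell$ there.

Let $\beta=C_2\exp\ell$ and $Y=Z+\beta X$. By (4.1), (4.3) and the second bound in (3.14),

$$
Y'+a_v(f)+2\beta a_u(e)\le\beta q\le\tfrac14a_v(f)+C_\ell Z.
$$

If also $\lambda_v\ge4C_\ell$, then

$$
Y'\le-\tfrac12a_v(f)-2\beta a_u(e)\le-2\gamma Y\qquad\text{on }[t_1,\infty).
$$

Taking $t_1=0$ and $\ell=\log(1+R)+C_2R$ proves (ii).

**Entry into a fixed level of $L$.** Under the hypotheses of (i), we have $H^2\le4d_v/\Lambda$. By (3.1),

$$
\|e\|^2+\frac{\mu_u^2}{(1+\mu_v)^2}\|Pe\|^2\le\|Pe\|^2+\frac C\Lambda a_u(e). \tag{4.8}
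$$

By (4.7), $\int_0^T\|Pe\|^2dt\le C(1+T+E(0))$. Hence (4.6) gives

$$
\int_0^TZ\,dt\le C(1+T+E(0))+\frac C\Lambda\int_0^Ta_u(e)\,dt.
$$

We insert this into the time integral of (4.2). For $\Lambda$ large the last term is absorbed, and

$$
\int_0^T\big(a_u(e)+b\big)dt\le C_3(1+T+E(0)). \tag{4.9}
$$

Choose $T=R+1$. The right-hand side is at most $2C_3T$, so $FX+Z\le2C_3$ at some time $t_1\le T$. Thus $L(t_1)\le\ell_*$, where $\ell_*$ is independent of $R$. We enlarge $\Lambda$ so that the first step applies with $\ell=\ell_*$. Then

$$
E(t)\le CE(t_1)\exp(-2\gamma(t-t_1))\qquad\text{for }t\ge t_1.
$$

**The initial interval.** By (4.4) and (4.9), $L$ is bounded on $[0,T]$ by a constant $\ell_R$. Put $\beta_R=C_2\exp\ell_R$. Then (4.2) and (4.3) give $(Z+\beta_RX)'\le C_1\beta_RZ$. Gronwall's inequality yields $E\le C_RE(0)$ on $[0,T]$, which completes the proof of (i). ∎

### 4.3. Explicit thresholds

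The constant $\Lambda$ above is not explicit. For observations of $v$ alone, a different argument gives a threshold that is linear in $M$ and also allows noise.

**Theorem 4.6 (Observation of $v$ alone).** *Assume (2.1). Consider (3.4) with $\mu_u=0$, $0\le\tilde u_0\le1$ and $\tilde v_0\in L^\infty$. Replace the data $Pv$ by $Pv+\xi$, where $\xi$ is bounded and measurable. Suppose that*

$$
\min\{\mu_v,\,4d_v/H^2\}\ge2+2F+8M+4d_u/d_v. \tag{4.10}
$$

*Then the solution is global, and $\mathcal E=16M^2\|e\|^2+2\|\tilde uf\|^2+a_v(f)$ satisfies*

$$
\mathcal E(t)\le\mathcal E(t_0)\exp(-2F(t-t_0))+\frac{\mu_v^2}{F}\sup_{s\ge t_0}\|\xi(s)\|^2,\qquad 0<t_0\le t.
$$

*Proof.* We work on the maximal interval of existence. The maximum principle gives $0\le\tilde u\le1$, whatever the sign of $\tilde v$.

**Estimate for the unobserved species.** We have $2N=(v^2+\tilde v^2)e+(u+\tilde u)(v+\tilde v)f$. It follows that $-2Ne\le-\frac12v^2e^2+3f^2$, and therefore

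$$
\frac d{dt}\|e\|^2+2F\|e\|^2+\tfrac12\|ve\|^2\le3\|f\|^2.
$$

**Estimate for the reaction.** Test the equation for $\tilde u$ with $2\tilde uf^2$. The diffusion term satisfies

$$
2d_u\|f\nabla\tilde u\|^2+4d_u(f\nabla\tilde u,\tilde u\nabla f)\ge-2d_u\|\nabla f\|^2.
$$

Thus

$$
\frac d{dt}\|\tilde uf\|^2+2F\|\tilde uf\|^2+2\|\tilde u\tilde vf\|^2\le2r\,a_v(f)+2F\|f\|^2+2\|f\|\|\partial_tf\|.
$$

Since $N=v^2e+\tilde uvf+\tilde u\tilde vf$, we also have

$$
\|N\|^2\le4M^2\|ve\|^2+4M^2\|f\|^2+2\|\tilde u\tilde vf\|^2.
$$

Hence $W=8M^2\|e\|^2+\|\tilde uf\|^2$ satisfies

$$
W'+2FW+\|N\|^2\le2r\,a_v(f)+(28M^2+2F)\|f\|^2+2\|f\|\|\partial_tf\|.
$$

**Estimate for the observed species.** We add twice this inequality to (4.5), taken with $w=f$ and $g=N+\mu_v\xi$. Using $\mathcal E=2W+a_v(f)$ and $4\|f\|\|\partial_tf\|\le4\|f\|^2+\|\partial_tf\|^2$, we obtain

$$
\mathcal E'+2F\mathcal E+\|\mathcal A_vf\|^2\le(2F+4r)a_v(f)+S^2\|f\|^2+2\mu_v^2\|\xi\|^2.
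$$

Here $S=8M+F+2$, so that $S^2\ge56M^2+4F+4$.

By (3.9) and (4.10), the spectrum of $\mathcal A_v$ lies in $[2F+4r+S,\infty)$. Consequently,

$$
\|\mathcal A_vf\|^2\ge(2F+4r+S)a_v(f)\ge(2F+4r)a_v(f)+S^2\|f\|^2.
$$

Thus $\mathcal E'+2F\mathcal E\le2\mu_v^2\|\xi\|^2$. This proves the estimate, and Lemma 4.2 gives global existence. ∎

**Theorem 4.7 (Observation of $u$ alone, and proportional gains).** *Assume (2.1), and consider one of the following cases.*

*(i) System (3.5), with $0<\gamma<F+k$ and $\rho=\max\{|1-r|,\ k/(F+k-\gamma)\}$.*

*(ii) System (3.4), with $\mu_u=r\mu_v$, $0<\gamma\le F+\lambda_v/2$ and $\rho=\max\{2|1-r|,\ 1\}$.*

*Suppose that $\lambda_u\ge2(\gamma+1+M^2+\rho^2)$. Then, for every bounded initial guess, the solution is global and*

$$
E(t)\le C_*E(0)\exp(-2\gamma t),\qquad t\ge0.
$$

*The constant $C_*$ depends only on $d_u,d_v,F,k$ and, in case (i), on $\gamma$.*

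*Proof.* Let $\mathcal K=d_vA$ in case (i) and $\mathcal K=d_vA+\mu_vP$ in case (ii). In both cases $z=e+f$ solves the linear equation

$$
\partial_tz+\gamma z+\mathcal Lz=\mathcal Me,\qquad \mathcal L=\mathcal K+\kappa-\gamma,\qquad \mathcal M=(1-r)\mathcal K+k.
$$

In case (ii), (3.9) gives $\mathcal L\ge\mathcal K/2+k$. In either case, $\mathcal L$ is therefore positive definite, and $|\mathcal M|\le\rho\mathcal L$ as functions of $\mathcal K$. Testing with $2\mathcal L^{-1}z$ and with $2z$ gives

$$
\frac d{dt}\|\mathcal L^{-1/2}z\|^2+2\gamma\|\mathcal L^{-1/2}z\|^2+\|z\|^2\le\rho^2\|e\|^2,
$$

$$
\frac d{dt}\|z\|^2+2\gamma\|z\|^2\le\tfrac12\rho^2\|\mathcal L^{1/2}e\|^2\le c_*a_u(e),
$$

where $c_*=\frac12\rho^2\max\{1/r,\kappa/F\}$.

The first equation in (3.6) holds in both cases. From $N=\tilde v^2e+u(v+\tilde v)f$ we get

$$
-2Ne\le\tfrac12f^2+2M|ef|\le f^2+2M^2e^2.
$$

Since $f=z-e$, it follows that

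$$
\frac d{dt}\|e\|^2+2a_u(e)\le2\|z\|^2+2(1+M^2)\|e\|^2.
$$

Hence $G=\|e\|^2+2\|\mathcal L^{-1/2}z\|^2+c_*^{-1}\|z\|^2$ satisfies

$$
G'+2\gamma G\le2(\gamma+1+M^2+\rho^2)\|e\|^2-a_u(e)\le0.
$$

The quantities $G$ and $E$ are equivalent, with constants of the stated form. Lemma 4.2 gives global existence. ∎

**Remark 4.8 (Small sensors).** Suppose that each average is measured only on a subset occupying a fraction at least $s>0$ of its cell. Let $P_s$ be the orthogonal projection onto the span of the indicator functions of these subsets. Then

$$
s\|Pw\|^2\le\|P_sPw\|^2\le2\|P_sw\|^2+2\|w-Pw\|^2.
$$

By (3.1), inequality (3.9) holds for $P_s$ with $s\lambda_i/3$ in place of $\lambda_i$. The last two proofs use only (3.9) and the fact that $P$ is an orthogonal projection bounded from $L^2$ to $L^\infty$. Theorems 4.6 and 4.7 therefore hold for $P_s$ after this replacement.

### 4.4. Synchronization at the discrete level

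In this subsection $\theta\in(0,1]$ is fixed, and all constants may also depend on $\theta$.

**Theorem 4.9 (Synchronization at the discrete level).** *Assume (2.1) for the discrete truth. There is $\Lambda$, depending only on $d_u,d_v,F,k,M,\theta$, and for each $R>0$ there are $\Lambda_R,C_R,\tau_R>0$, with the following property. Run Algorithm 3.1 with*

$$
\|e^0\|_\infty^2+\|f^0\|_\infty^2\le R,\qquad \tau\le\tau_R,\qquad \tau\max\{\mu_u,\mu_v\}\le2-\theta,
$$

*and put $\delta=\min\{F+\theta\lambda_u/40,\ \theta\lambda_v/160\}$.*

*(i) If $\lambda_v\ge\Lambda$ and $\mu_v^2\ge\Lambda\mu_u$, then for all $n\ge0$,*

$$
E_n\le C_RE_0\exp\big(-2\delta(t^n-R-3)_+\big).
$$

*(ii) If $\lambda_v\ge\Lambda_R$, then for all $n\ge0$,*

$$
E_n\le C_RE_0\exp(-2\delta t^n).
$$

*The constants $\Lambda,\Lambda_R,C_R,\tau_R$ are independent of $h,H,\mu_u,\mu_v$.*

We may take both thresholds to be at least $160F/\theta$. Then $\delta=F$ when $\mu_u=0$.

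Put $\sigma=\theta/4$ and $\eta=\theta/648$. We assume from now on that $\tau\le1$, $\tau\kappa\le\sigma$ and $\tau M^2\le\eta$. Then $0\le\tau B_i\le2-2\sigma$, so $I-\tau B_i$ is a contraction in $L^2$. We begin with a lemma on a single linear step.

**Lemma 4.10.** *Fix $i\in\{u,v\}$ and omit it from the notation. Write $B=c+\mu P$, where $c$ is $F$ or $\kappa$, and set $[w]^2=\|w\|^2+2\tau d\|\nabla w\|^2$. Suppose that*

$$
(I+\tau dA)w^+=(I-\tau B)w+\tau g,
$$

*and let $y=(w^+-w)/\tau$. Then $[w^+]\le\|w\|+\tau\|g\|$, and*

$$
[w^+]^2+\sigma\tau\mu\|Pw\|^2\le(1-\tau c)^2\|w\|^2+2\tau(1-\tau c)(g,w)+\tfrac9\theta\tau^2\|g\|^2, \tag{4.11}
$$

$$
a(w^+)+\sigma\tau\|y\|^2\le a(w)+\tfrac\tau\sigma\|g\|^2,\qquad \|\mathcal Aw^+\|\le\|g\|+\|y\|. \tag{4.12}
$$

*Proof.* We have $[w^+]\le\|(I+\tau dA)w^+\|$, which gives the first claim. In the expansion of $\|(1-\tau c)w-\tau\mu Pw+\tau g\|^2$, the terms containing $P$ are

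$$
-\tau\mu(2-2\tau c-\tau\mu)\|Pw\|^2-2\tau^2\mu(g,Pw).
$$

Since $2-2\tau c-\tau\mu\ge2\sigma$ and $\tau\mu\le2$, their sum is at most $-\sigma\tau\mu\|Pw\|^2+\frac8\theta\tau^2\|g\|^2$. This proves (4.11).

The step can be rewritten as $(I-\tau B)y+\mathcal Aw^+=g$, which gives the second bound in (4.12). Test this equation with $2\tau y$ and use

$$
2\tau(\mathcal Aw^+,y)=a(w^+)-a(w)+\tau^2a(y),\qquad a(y)\ge(By,y).
$$

We obtain $a(w^+)-a(w)+\tau((2-\tau B)y,y)\le2\tau(g,y)$. Young's inequality gives the first bound in (4.12). ∎

*Proof of Theorem 4.9.* Call an index $n$ *admissible* if

$$
\tau\max\{\|e^n\|_\infty^2,\|f^n\|_\infty^2\}\le\eta.
$$

We first assume that $0,\dots,m$ are admissible and prove the estimates up to the index $m+1$, with constants independent of $m$. We then show that every index is admissible.

**Energy inequalities.** Let $b_n,q_n$ be as in Lemma 3.3, and put

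$$
X_n=[e^n]^2,\qquad Z_n=[f^n]^2,\qquad \alpha_n=a_u(e^n)+a_v(f^n),\qquad a_u^\circ(w)=a_u(w)-F\|w\|^2.
$$

For $n\le m$ we have $\tau(2M+|f^n|)^2\le9\eta$. By (3.11),

$$
\tfrac9\theta\tau\|N^n\|^2\le\tfrac14b_n,\qquad \tau|N^n|\le|e^n|+|f^n|. \tag{4.13}
$$

The first claim of Lemma 4.10 then gives

$$
X_{n+1}+Z_{n+1}\le CE_n. \tag{4.14}
$$

Since $\tau c\le\frac14$, we have $(1-\tau c)^2\|w\|^2\le(1-\tau c)^2[w]^2-\sigma\tau d\|\nabla w\|^2$. Applying (4.11) to the first equation in (3.8), and using (3.12) and (4.13), we find

$$
X_{n+1}+\sigma\tau a_u^\circ(e^n)+\tfrac\tau2b_n\le(1-\tau F)^2X_n+\tau q_n. \tag{4.15}
$$

Next we use $(1-\tau c)^2[w]^2\le[w]^2-\tau c\|w\|^2$ and the first bound in (3.14). For the second equation in (3.8) we proceed in the same way, using (3.13). This gives constants $C_4,C_5\ge1$ such that

$$
X_{n+1}-X_n+\tfrac{\sigma\tau}2\big(a_u(e^n)+b_n\big)\le C_4\tau\|f^n\|^2, \tag{4.16}
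$$

$$
Z_{n+1}-Z_n+\tfrac{\sigma\tau}2a_v(f^n)\le\tfrac{\sigma\tau}2C_5b_n(1+Z_n). \tag{4.17}
$$

By concavity of the logarithm, $L_n=\log(1+Z_n)+C_5X_n$ satisfies

$$
L_{n+1}-L_n+\frac{\sigma\tau}2\,\frac{\alpha_n}{1+Z_n}\le C_4C_5\tau\|f^n\|^2. \tag{4.18}
$$

**Decay from a bounded level of $L_n$.** Suppose that $L_j\le\ell$ and $\sigma\lambda_v\ge4C_4C_5\exp\ell$. By (4.18) and induction,

$$
L_{n+1}+\tfrac{\sigma\tau}4\exp(-\ell)\,\alpha_n\le L_n\le\ell,\qquad j\le n\le m. \tag{4.19}
$$

Put $\beta=C_5\exp\ell$ and $Y_n=Z_n+\beta X_n$. By the second bound in (3.14), $\beta q_n\le\frac\sigma4a_v(f^n)$ once $\lambda_v$ is large in terms of $\ell$. Hence (4.15) and (4.17) give

$$
Y_{n+1}\le Z_n-\tfrac{\sigma\tau}4a_v(f^n)+\beta\big((1-\tau F)^2X_n-\sigma\tau a_u^\circ(e^n)\big).
$$

By (3.9) and $\tau\lambda_i\le2$, we have $\lambda_uX_n\le5a_u^\circ(e^n)$ and $\lambda_vZ_n\le5a_v(f^n)$. Therefore

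$$
Y_{n+1}\le\exp(-2\delta\tau)\,Y_n,\qquad j\le n\le m. \tag{4.20}
$$

In case (ii) we take $j=1$, since $L_1\le CR$ by (4.14). This gives the asserted estimate for $n\le m+1$.

**Entry into a fixed level of $L_n$.** Consider case (i), and let $1\le p\le m$. Set $\phi^{p+1}=0$ and solve

$$
(I+\tau d_vA)\phi^n=(I-\tau B_v)\phi^{n+1}+\tau f^n,\qquad n=p,\dots,1.
$$

With $y^n=(\phi^n-\phi^{n+1})/\tau$, estimate (4.12) gives

$$
a_v(\phi^1)+\tau\sum_{n=1}^p\big(\|y^n\|^2+\|\mathcal A_v\phi^n\|^2\big)\le C\tau\sum_{n=1}^p\|f^n\|^2.
$$

Add the two equations (3.8) for the step from $n-1$ to $n$, test with $\phi^n$, and sum over $n$. This yields

$$
\begin{aligned}
\tau\sum_{n=1}^p\|f^n\|^2={}&\big((I-\tau B_u)e^0+(I-\tau B_v)f^0,\ \phi^1\big)\\
&-\tau\sum_{n=1}^p\big(e^n,\ y^n+d_uA\phi^n+B_u\phi^{n+1}\big).
\end{aligned}
$$

By (3.10), the Cauchy–Schwarz inequality and (4.8),

$$
\tau\sum_{n=1}^p\|f^n\|^2\le CE_0+C\tau\sum_{n=1}^p\big(\|Pe^n\|^2+\Lambda^{-1}a_u(e^n)\big). \tag{4.21}
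$$

To bound $Pe^n$, apply (4.11) to $w=\tilde u^n$ with $g=F+\mu_uPu^n-(\tilde v^n)^2\tilde u^n$. Admissibility and $\tau(F+\mu_u)\le2$ give

$$
\begin{aligned}
2(1-\tau F)(g,\tilde u^n)&\le2(F+\mu_u)\|P\tilde u^n\|-\tfrac32\|\tilde v^n\tilde u^n\|^2,\\
\tfrac9\theta\tau\|g\|^2&\le C(F+\mu_u)+\|\tilde v^n\tilde u^n\|^2.
\end{aligned}
$$

It follows that

$$
\|\tilde u^{n+1}\|^2-\|\tilde u^n\|^2+\tfrac{\sigma\tau}2(F+\mu_u)\|P\tilde u^n\|^2\le C\tau(F+\mu_u).
$$

Summing gives $\tau\sum_{n=0}^p\|Pe^n\|^2\le C(1+t^p+E_0)$. We combine this with (4.14), (4.16) and (4.21). For $\Lambda$ large,

$$
\tau\sum_{n=1}^p\big(a_u(e^n)+b_n\big)\le C_6(1+t^p+E_0). \tag{4.22}
$$

Now let $m_0=\lceil(R+1)/\tau\rceil$ and $p=\min\{m,m_0\}$. By (4.14), (4.18) and (4.22), there is $\ell_R$ such that

$$
L_n\le\ell_R\quad(1\le n\le p+1),\qquad \tau\sum_{n=1}^p\alpha_n\le C_R.
$$

Add $C_5\exp\ell_R$ times (4.16) to (4.17). The discrete Gronwall inequality and (4.14) give $X_n+Z_n\le C_RE_0$ for $1\le n\le p+1$.

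If $m\ge m_0$, then (4.22) provides an index $1\le n_1\le m_0$ with $F\|e^{n_1}\|^2+\|f^{n_1}\|^2\le2C_6$. By (4.14), $L_{n_1+1}\le\ell_*$, where $\ell_*$ is independent of $R$. We enlarge $\Lambda$ so that (4.19) and (4.20) hold with $j=n_1+1$ and $\ell=\ell_*$. Since $t^j\le R+3$, the estimate in (i) follows for $n\le m+1$.

In both cases we have also shown that

$$
\max_{n\le m+1}E_n+\tau\sum_{n=1}^m\alpha_n\le C_R. \tag{4.23}
$$

**Every index is admissible.** By (3.11), $|N|\le C(|e|+|f|+|e|^3+|f|^3)$. Hence (3.2) and (4.23) give $\|N^n\|^2\le C_R\alpha_n(1+\alpha_n)$. By (4.12),

$$
1+\alpha_{n+1}\le(1+\alpha_n)(1+C_R\tau\alpha_n).
$$

Using (4.23) again, we find $1+\alpha_m\le C_R(1+\alpha_j)$ for $1\le j\le m$. Averaging over $j$ yields

$$
\tau\alpha_m\le C_R(\tau+1/m),\qquad m\ge1.
$$

The operators $I-\tau B_i$ have norm at most $3$ on $L^6$ and on $L^\infty$. By (3.8), (3.3), (4.13) and (3.2),

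$$
\begin{aligned}
\tau\big(\|e^{m+1}\|_\infty+\|f^{m+1}\|_\infty\big)^2&\le C\tau^{2/3}\big(\|e^m\|_6+\|f^m\|_6\big)^2\\
&\le C_R(\tau\alpha_m)^{2/3}\le C_R(\tau+1/m)^{2/3}.
\end{aligned}
$$

Choose $m_1$ and $\tau_R$ so that the last expression is at most $\eta$ whenever $m\ge m_1$ and $\tau\le\tau_R$. For $m\ge m_1$, admissibility of $0,\dots,m$ then implies that of $m+1$.

It remains to treat the first $m_1$ steps. By (3.3) and (4.13), a step from an admissible index multiplies $\max\{\|e^n\|_\infty,\|f^n\|_\infty\}$ by at most $5$. We decrease $\tau_R$ so that $25^{m_1}R\,\tau_R\le\eta$. Then $0,\dots,m_1$ are admissible, and induction completes the proof. ∎

## 5. Exact examples

Except in the example on the resolution, the truth in this section is $(u,v)\equiv(1,0)$. All examples concern (3.4) or Algorithm 3.1.

**The gains.** Suppose that $F+\mu_u\ge4(\kappa+\mu_v)^2$. Then the constants

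$$
\tilde u=\frac12\left(1+\sqrt{1-\frac{4(\kappa+\mu_v)^2}{F+\mu_u}}\right),\qquad \tilde v=\frac{\kappa+\mu_v}{\tilde u}
$$

form a steady state of (3.4) and of (3.7), for every $H$. It satisfies $0<\tilde u<1$ and $\tilde v>0$. Synchronization from all guesses therefore requires

$$
\mu_v>\tfrac12\sqrt{F+\mu_u}-\kappa.
$$

Thus the square-root dependence in (1.2) is optimal. In particular, a large value of $\max\{\mu_u,\mu_v\}$ does not suffice.

**The rate.** Suppose that, for some constant $c$,

$$
E(t)\le cE(0)\exp(-2\gamma t) \tag{5.1}
$$

holds for all $t\ge0$ and all initial errors that are small in $L^\infty$. The flow is differentiable in $L^\infty$, so (5.1) also holds for the linearized equations $\partial_te+\mathcal A_ue=0$ and $\partial_tf+\mathcal A_vf=0$.

The functions $1$ and $\psi=\cos(\pi x_1/H)$ are eigenfunctions of $A$, with $P1=1$ and $P\psi=0$. Hence

$$
\gamma\le\min\big\{F+\mu_u,\ F+\pi^2d_u/H^2,\ \kappa+\mu_v,\ \kappa+\pi^2d_v/H^2\big\}.
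$$

The rate in Theorem 4.5 is within a factor $14$ of this bound, and equals it when $\mu_u=0$.

Moreover, the truths $(1,0)$ and $(1-\exp(-Ft),0)$ have the same second component. No method that observes only $v$ can therefore guarantee a rate above $F$. By Theorem 4.7(i), observations of $u$ allow every rate below $F+k$.

**The resolution.** If $F>4\kappa^2$, then (1.1) has a positive constant steady state with $u_*<1$, $u_*v_*=\kappa$ and $v_*^2<F$. Take it as the truth, and let $\nu=\pi^2/H^2$. On multiples of $\psi$, the linearized error equation does not involve the gains. Its matrix is

$$
\begin{pmatrix}-F-v_*^2-d_u\nu&-2\kappa\\ v_*^2&\kappa-d_v\nu\end{pmatrix}.
$$

At $\nu=0$ the determinant is $\kappa(v_*^2-F)<0$. There is thus a growing mode whenever $H^2/d_v$ exceeds a constant depending on $F,k,r$. For these parameters, the scaling $H\lesssim\sqrt{d_v}$ in (4.10) is necessary for (5.1).

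**The time step.** For spatially constant states,

$$
\tilde v^{n+1}=\big(1-\tau(\kappa+\mu_v)+\tau\tilde u^n\tilde v^n\big)\tilde v^n.
$$

If $\tau\mu_v\ge2$, convergence to $(1,0)$ forces $\tilde v^n=0$ for some $n$. For fixed $\tilde u^0$, each $\tilde v^n$ is a nonzero polynomial in $\tilde v^0$, so this happens for only countably many values of $\tilde v^0$.

If $\tau\mu_u\ge2$ and $\tilde v^0=0$, then $e^n=(1-\tau(F+\mu_u))^ne^0$ diverges for every constant $e^0\ne0$. The constant $2$ in Theorem 4.9 is therefore optimal.

**Positivity.** Let $H\ge2h$, $\mu_v>0$ and $\tilde u^0=1$, and let $\tilde v^0$ be the indicator function of one control volume. On another control volume in the same observation cell, sharing no face with the first,

$$
\tilde v^1=-\tau\mu_vh^2/H^2+O(\tau^2)\qquad\text{as }\tau\to0.
$$

The nonnegativity asserted in [18, Lemma 4.3] thus fails in general. None of our proofs uses it.

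## 6. Conclusion

For a bounded Gray–Scott solution on the unit square, sufficiently fine cell averages of $v$ determine the whole state through the unmodified nudging algorithm. The rate is $F$, which is the best possible from such data. More generally, condition (1.2) identifies, up to constants, the gains for which the continuous algorithm synchronizes from every bounded guess. The finite-volume scheme synchronizes in the same range under mesh-independent step restrictions. Observations of $u$ also suffice for the continuous problem, once the feedback enters both equations as in (3.5). These results answer the single-species question of [18].

Some limitations remain. The thresholds in Theorems 4.5 and 4.9 and the step bound $\tau_R$ are not explicit, and boundedness of the discrete truth is an assumption. The explicit condition (4.10) is more demanding than the parameters used in the experiments of [18]. We have not analyzed a discretization of (3.5), or sensors that leave entire observation cells unobserved.
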